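# A Sharp Sample-Size Exponent for Learning Random Functional-Coefficient Networks of Dynamic Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a functional-coefficient VAR model for dynamic quantiles, the tail-risk network multiplies a latent vector and changes with an observed economic state. We determine, up to factors $\kappa^{o(1)}$, how many periods are needed to learn a typical network with $\kappa$ nodes and $\kappa_1\le\kappa$ bounded external risk drivers. "Typical" means that the coefficient functions are independent Gaussian processes with squared-exponential covariance. For a Gaussian ARMA state the answer is $\kappa_1(\kappa/\kappa_1)^{1/s_*}$, where $s_*\in(0,1)$ solves an explicit equation in the spectral density of the state. Above this threshold, a two-stage convex procedure recovers the network. This requires nondegenerate mixing drivers independent of the state, and conditional densities bounded above and below near the quantile. Below the threshold, with Gaussian errors, no estimator asymptotically improves on the zero matrix. If $\kappa_1\le\kappa^{1-\epsilon}$, the same impossibility holds at every polynomial sample size when the state is constant, is rescaled time, or is a purely cyclical Gaussian process.

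Keywords: Conditional quantile models; Dynamic financial network; Functional coefficient models; Random matrices; Sample complexity.

JEL Classification: C14, C32, C55, C58.

## 1 Introduction

Engle and Manganelli (2004) modeled Value-at-Risk (VaR) by a recursion in its own latent lag. White, Kim and Manganelli (2015) extended the recursion to vectors, so that its coefficient matrix describes how tail risk passes between institutions. Cai and Liu (2021) made this matrix a smooth function $\Gamma(Z_t)$ of an economic state and interpreted it as a dynamic network. Their theory keeps the number of nodes fixed, and their application has four. Systemic risk concerns far larger systems, as in Härdle, Wang and Yu (2016). This raises two questions. How long a sample does a large network require? And how does the answer depend on the state variable?

The obstacle is that $\Gamma$ is visible only along directions in which the latent VaR vector moves. A few common drivers and a stable constant matrix produce very few such directions. In control theory, Tsiamis and Pappas (2021) constructed under-excited linear systems that need exponentially many observations. Sun, Li and Mo (2023) obtained superpolynomial lower bounds for unbiased pole estimation. For systems switching among finitely many modes, error bounds were given by Shi, Mazhar and De Schutter (2022) and Rácz, Petreczky and Daróczy (2025). Quantile autoregressions on observed lags, such as Zhu, Wang, Wang and Härdle (2019), Ando, Hoshino and Tsay (2026) and Gao, Liu and Peng (2026), avoid the obstacle because return noise moves the regressors. None of these works gives the sample size for a latent network that depends smoothly on a serially dependent state.

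In this article we find that sample size for networks whose coefficient functions are independent smooth Gaussian processes. Let $r\in(0,1)$ be the persistence of the network, and let the state be a Gaussian ARMA process with spectral density $f$. Define $y(\omega)\ge0$ by $y(1+y)=f$, and let $s_*$ solve

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\big\{(1+y(\omega))^{s}-y(\omega)^{s}\big\}\,d\omega=2s\log r. \tag{1}$$

With $\kappa$ nodes and $\kappa_1$ bounded external drivers, and under the regularity conditions of Section 2.4, the critical sample size is

$$n_*=\kappa_1(\kappa/\kappa_1)^{1/s_*}.$$

For fixed $\epsilon>0$, our estimator is consistent with $n_*\kappa^{\epsilon}$ periods. With $n_*\kappa^{-\epsilon}$ periods and Gaussian errors, no estimator explains a nonvanishing fraction of the network.

The contributions are threefold. First, the upper and lower exponents match. They do so for a class of states that also includes Markov chains on a compact interval with continuous positive transition densities. Second, the results reverse the usual ranking of parametric and nonparametric models. With few drivers, a typical constant network cannot be learned from polynomially many periods, and neither can one that varies smoothly with time. A typical network that varies with an ARMA state can. Third, formula (1) measures what a state variable is worth. Among Gaussian states of given variance, white noise is best, and the exponent $1/s_*$ diverges at an explicit rate as an autoregressive state approaches a unit root.

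Several ideas are borrowed. The two-stage design follows Xiao and Koenker (2009) and Cai and Liu (2021). Our first stage combines random features and reservoirs (Rahimi and Recht, 2007; Grigoryeva and Ortega, 2018) with smoothed quantile regression (Fernandes, Guerre and Horta, 2021). Its analysis is PAC-Bayesian (Catoni, 2007; Alquier, Ridgway and Chopin, 2016). The log-determinant measure of information appears in Seeger, Kakade and Foster (2008). We also use Gaussian conditioning as in Bolthausen (2014) and a moment argument of Pisier (2014). Integrals like (1) occur as Rényi entropy rates of Gaussian quantum states; see Mosonyi (2009).

Section 2 presents the model, the estimator and the theorems. Section 3 works out examples, and Section 4 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Positive constants $c,C$ may change from line to line and never depend on $\kappa$, $\kappa_1$ or $n$. Limits are taken as $\kappa\to\infty$.

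## 2 Learning a Functional-Coefficient Quantile Network

### 2.1 Model Setup

We observe returns $u_t\in\mathbb R^\kappa$, a scalar state $Z_t$ and drivers $U_{t-1}\in\mathbb R^{\kappa_1}$ for $1\le t\le n$. We call $(Z_t,U_t)_{t\in\mathbb Z}$ the design. Let $\mathcal F_{t-1}$ be generated by the coefficient functions, $(Z_v)_{v\le t}$ and $(U_v,u_v)_{v<t}$. For fixed $\tau\in(0,1)$, the conditional $\tau$th quantiles $q_{it}$ of $u_{it}$ given $\mathcal F_{t-1}$ satisfy

$$q_t=\gamma_0(Z_t)+\Gamma(Z_t)q_{t-1}+\Gamma_\beta(Z_t)U_{t-1},\qquad q_0=0.$$

This is the first-order version of model (1) in Cai and Liu (2021). Put $B=(\gamma_0,\Gamma_\beta)$. Let $V_t=(1,U_t^\top)^\top$ for $t\ge0$ and $V_t=0$ for $t<0$. Then

$$q_t=\sum_{\ell\ge0}q_t^{(\ell)},\qquad q_t^{(\ell)}=\Gamma(Z_t)\cdots\Gamma(Z_{t-\ell+1})B(Z_{t-\ell})V_{t-\ell-1}. \tag{2}$$

**Assumption A.**

**A1:** *For a fixed $r\in(0,1)$, the entries of $r^{-1}\sqrt\kappa\,\Gamma(\cdot)$ and $\sqrt{\kappa_1+1}\,B(\cdot)$ are independent centered Gaussian processes with covariance $k(z,z')=\exp\{-(z-z')^2/2\}$.*

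**A2:** *The design is independent of the coefficient functions, and the entries of $U_t$ lie in $[-1,1]$.*

**A3:** *$1\le\kappa_1\le\kappa$, $\ \log\kappa_1/\log\kappa\to b\in[0,1]$, and $\log n/\log\kappa\to a\in(0,\infty)$.*

For a probability measure $w$ on $\mathbb R$, the loss of an estimator is

$$\mathcal L_w(\hat\Gamma)=\frac1{r^2\kappa}\int\|\hat\Gamma(z)-\Gamma(z)\|_F^2\,w(dz).$$

The zero matrix has loss tending to one in probability.

**Remark 2.1.** *(Scope)* A1 measures the state in units of the length scale of the coefficient functions, and it keeps each $q_{it}$ of order one. A2 allows $U_t$ to be correlated with the return innovations at date $t$. It does not allow $U_t$ to be the vector of absolute returns itself.

### 2.2 The Critical Exponent of a State Variable

For a finite measure $\nu$ on $\mathbb R^\ell$, let $\mathcal T(\nu)$ be the integral operator on $L^2(\nu)$ with kernel $\exp(-\|z-z'\|^2/2)$. It is positive, and its trace is the mass of $\nu$. Let $\mu_\ell$ be the law of $(Z_t,\dots,Z_{t-\ell+1})$, averaged over $1\le t\le n$. Define

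$$S(s)=\sum_{\ell\ge1}r^{2s\ell}\operatorname{tr}\mathcal T(\mu_\ell)^s,\qquad 0<s\le1.$$

This function is nonincreasing, and $S(1)<\infty$. For a stationary state whose law does not depend on $\kappa$, put

$$s_*=\inf\{s\in(0,1]:S(s)<\infty\}.$$

The trace measures how many distinguishable paths of length $\ell$ the economy can follow. The factor $r^{2s\ell}$ discounts those paths as their effect fades.

**Remark 2.2.** *(Path Dependence)* The first stage of Cai and Liu (2021) uses a lag expansion whose coefficients depend on the current state alone. The exact expansion (2) depends on the path of the state. This dependence is what moves $q_t$ in many directions.

### 2.3 Two-stage Estimation Procedure

Let $M=\log\kappa$, $m=\lceil M^3\rceil$ and $\tilde q_t=\sum_{\ell<m}q_t^{(\ell)}$. Let $\rho_\tau(x)=x\{\tau-1(x<0)\}$ and $\phi_j(z)=e^{-z^2/2}z^j/\sqrt{j!}$ for $j\ge0$.

**Step One:** Simulate $J=n^2$ independent sets of coefficient functions from A1. Compute $\tilde q_t$ for each set on the observed design. Stack the $J$ vectors and divide by $\sqrt{\kappa J}$ to obtain $x_t$. Put

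$$\sigma_t^2=x_t^\top\Big(I+\sum_{v=1}^nx_vx_v^\top\Big)^{-1}x_t,\qquad l_{it}(x)=\rho_\tau(u_{it}-x)+(|x|-M)_+^2.$$

With $\xi$ standard normal, set $\hat q_{it}=\hat\theta_i^\top x_t$, where

$$\hat\theta_i=\arg\min_\theta\ \sum_{t=1}^nE_\xi\, l_{it}(\theta^\top x_t+\sigma_t\xi)+M^2\|\theta\|^2. \tag{3}$$

**Step Two:** Let $\hat X_t=(\hat q_{t-1}^\top,\sqrt{\kappa/(\kappa_1+1)}\,V_{t-1}^\top)^\top$. Minimize

$$\sum_{t=2}^n\Big\|\hat q_t-\sum_{j<m}\phi_j(Z_t)\Theta_j\hat X_t\Big\|^2\quad\text{subject to }\max_{j<m}\|\Theta_j\|\le3. \tag{4}$$

The estimator $\hat\Gamma(z)$ consists of the first $\kappa$ columns of $\sum_{j<m}\phi_j(z)\hat\Theta_j$.

Both steps are convex programs of polynomial size. They use A1, but neither the law of the design nor the value of $s_*$.

### 2.4 Large Sample Theory

The lower bound needs no stationarity or mixing.

**Theorem 2.1.** *(Impossibility) Let Assumption A hold. Let $u_{it}=q_{it}+\varepsilon_{it}$, where the $\varepsilon_{it}$ are i.i.d. normal with variance one and $\tau$th quantile zero, independent of the coefficients and the design. Suppose that $S(s)$ stays bounded for some $s\in(0,1]$ with $b+s(a-b)<1$. Then for every $w$, every $\eta>0$ and every sequence of estimators,*

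$$P\{\mathcal L_w(\hat\Gamma)\le1-\eta\}\to0.$$

*For a stationary state with a fixed law, this applies whenever $b+s_*(a-b)<1$.*

For the upper bound, fix an open interval $\mathcal Z$ and a compact interval $\mathcal Z_0\subset\mathcal Z$ of positive length.

**Assumption B.**

**B1:** *On $[q_{it}-c,q_{it}+c]$, the conditional density of $u_{it}$ given $\mathcal F_{t-1}$ exists and lies between $c$ and $C$.*

**B2:** *The processes $(Z_t)$ and $(U_t)$ are stationary and mutually independent, and the design has $\beta$-mixing coefficients $\beta(j)\le Ce^{-cj}$. The law of $(Z_t)$ is fixed, with $E\exp(cZ_t^2)<\infty$. For all finite sequences of vectors $h_j$, $\ \mathrm{Var}(\sum_jh_j^\top U_j)\ge c\sum_j\|h_j\|^2$.*

**B3:** *$0<s_*<1$. For every $s\in(0,s_*)$ and $A>0$, there are an integer $L$ and a measure $\nu$ with a continuous positive density on $\mathcal Z^L$ such that*

$$\mu_{NL}\ge\nu^{\otimes N}\ \text{ for all }N\ge1,\qquad r^{2sL}\operatorname{tr}\mathcal T(\nu)^s>A.$$

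**Remark 2.3.** B1 imposes no moments on returns and no restriction on their cross-sectional dependence. B3 says that cutting the state process into long independent blocks does not lower its exponent. It is verified in Theorem 2.3 and Corollary 3.3.

**Theorem 2.2.** *(Recovery) Let Assumptions A and B hold, and let $w$ be uniform on $\mathcal Z_0$. If $b+s_*(a-b)>1$, then the two-stage estimator satisfies $\mathcal L_w(\hat\Gamma)\to0$ in probability.*

The errors in Theorem 2.1 satisfy B1. The two theorems therefore meet at $a=b+(1-b)/s_*$, which is the exponent of $n_*$.

**Theorem 2.3.** *(Spectral Formula) Let $(Z_t)$ be stationary and Gaussian, and let $f(\omega)\,d\omega/(2\pi)$ be the absolutely continuous part of its spectral measure.*

*(i) If $f=0$ almost everywhere, then $s_*=0$. Otherwise $s_*$ is the unique root of (1) in $(0,1)$.*

*(ii) If $(Z_t)$ is a causal and invertible ARMA process with positive innovation variance, then it satisfies the conditions on the state in B2, and B3 holds with $\mathcal Z=\mathbb R$.*

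## 3 Examples

**Corollary 3.1.** *(States That Do Not Help) Let Assumption A hold with $b<1$, and let the errors be as in Theorem 2.1. The conclusion of that theorem holds for every $a<\infty$ in each of the following cases:*

*(i) $Z_t\equiv0$;*

*(ii) $Z_t=t/n$;*

*(iii) $(Z_t)$ is a fixed stationary Gaussian process with singular spectral measure.*

Case (i), with $w$ the point mass at zero, is the constant-coefficient VAR for VaR with external drivers. Case (ii) is the time-varying model suggested at the end of Cai and Liu (2021). Case (iii) includes Gaussian sums of deterministic cycles.

**Corollary 3.2.** *(Gaussian States) Fix $r$.*

*(i) The exponent $s_*$ does not decrease when $f$ increases pointwise.*

*(ii) Among stationary Gaussian states with a given variance, white noise maximizes $s_*$.*

*(iii) For a Gaussian AR(1) state with fixed positive variance and autoregressive coefficient $1-\delta$,*

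$$\frac1{s_*}\sim\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\downarrow0.$$

Shortening the length scale of the coefficient functions multiplies $f$ by a constant larger than one. By (i), more rapidly varying coefficients can only lower the sample-size exponent. For example, take $r=0.9$, a fixed number of drivers and a white noise state. Equation (1) gives $n_*\approx\kappa^{1.18}$ when the standard deviation of the state is one length scale, and $n_*\approx\kappa^{2.03}$ when it is one tenth of a length scale.

**Corollary 3.3.** *(Markov States) Let $(Z_t)$ be a stationary Markov chain on a compact interval with interior $\mathcal Z$, with a continuous positive transition density. Then it satisfies B3 and the conditions on the state in B2.*

## 4 Conclusion

For the random smooth networks studied here, the state variable does two things. It changes the network, and it supplies the variation from which the network can be learned. The single number $s_*$ measures this variation and determines the sample-size exponent.

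The results concern exponents and leave the behavior at the threshold open. They describe typical dense networks with signed links. Prior knowledge of sparsity or signs may change the threshold. Feedback from the returns into the drivers, and inference on individual links, are further open problems.

## Appendix: Mathematical Proofs

We use four standard facts.

**(F1)** Let $\Xi$ be $\kappa\times N$ with i.i.d. $N(0,1/\kappa)$ entries. Then $E\|\Xi\|\le1+\sqrt{N/\kappa}$, and $\|\Xi\|-E\|\Xi\|$ is sub-Gaussian with variance proxy $1/\kappa$. With probability at least $1-2e^{-\kappa x^2/2}$, every unit vector $v$ satisfies $|\,\|\Xi v\|-1|\le\sqrt{N/\kappa}+x$ (Davidson and Szarek, 2001).

**(F2)** For $0<s\le1$, the map $X\mapsto\operatorname{tr}X^s$ on positive trace-class operators is monotone and subadditive. Also $\operatorname{tr}X^s\le\sum_jX_{jj}^s$ in every orthonormal basis (see Bhatia, 1997). Using an eigenbasis of $EX$ gives $E\operatorname{tr}X^s\le\operatorname{tr}(EX)^s$.

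**(F3)** For probability measures $\pi$ and $\pi_0$, $\ \int h\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^h d\pi_0$.

**(F4)** Consider $N$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average is $\succeq I/2$ with probability at least $1-de^{-N/(8R)}$ (Tropp, 2012, Theorem 1.1).

The sequence $\phi(z)=(\phi_j(z))_{j\ge0}$ satisfies $\langle\phi(z),\phi(z')\rangle=k(z,z')$ and $\|\phi(z)-\phi(z')\|\le|z-z'|$. Under A1 we may therefore write

$$\Gamma(z)=rG[\phi(z)],\qquad G[h]=\sum_jh_jG_j,\qquad B(z)=\sqrt{\frac{\kappa}{\kappa_1+1}}\sum_j\phi_j(z)G_j',$$

where all entries of all $G_j$ and $G'_j$ are i.i.d. $N(0,1/\kappa)$. Orthonormal vectors $h$ give independent copies $G[h]$ of $G_0$. Extend $G[h_1\otimes\cdots\otimes h_\ell]=G[h_1]\cdots G[h_\ell]$ linearly to finite sums.

For $z\in\mathbb R^\ell$ put $\phi(z)=\phi(z_1)\otimes\cdots\otimes\phi(z_\ell)$. We identify $\mathcal T(\nu)$ with $\int\phi(z)\phi(z)^\top\nu(dz)$, which has the same nonzero eigenvalues. Assumption A is in force in Lemmas A.2-A.5, and $\kappa$ is taken large.

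**Lemma A.1.** *Let $H$ be a $K$-dimensional space of square-summable sequences. Let $E_0\subset\mathbb R^\kappa$ and $E_{j+1}\subset H\otimes E_j$, $0\le j<\ell$, be fixed subspaces with $N=\sum_{j<\ell}\dim E_j\le\kappa$. Define the linear map $\mathrm{ev}(h_1\otimes\cdots\otimes h_j\otimes v)=G[h_1]\cdots G[h_j]v$. There is a $\kappa\times KN$ matrix $\Xi$ with i.i.d. $N(0,1/\kappa)$ entries such that*

$$\sigma_-^{\ell}\|e\|\le\|\mathrm{ev}(e)\|\le\sigma_+^{\ell}\|e\|\qquad\text{for all }e\in E_\ell,$$

*where $\sigma_-$ and $\sigma_+$ are the minimum and maximum of $\|\Xi v\|$ over unit vectors $v$.*

*Proof.* Let $h_1,\dots,h_K$ be an orthonormal basis of $H$. We construct orthonormal vectors $v_1,\dots,v_N$, revealing $G[h_1]v_i,\dots,G[h_K]v_i$ whenever $v_i$ is added. Start with a basis of $E_0$. Once the span of the $v_i$ contains $\mathrm{ev}(E_j)$, the revealed vectors determine $\mathrm{ev}(E_{j+1})$. If $j+1<\ell$, add $\dim E_{j+1}$ vectors so that the span contains this space too.

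Each new $v_i$ is a function of what has been revealed and is orthogonal to its predecessors. By rotation invariance, its $K$ images are independent $N(0,I/\kappa)$ vectors, independent of the past. Let $\Xi$ have all these images as columns.

An element of $E_{j+1}$ has the form $e=\sum_ph_p\otimes e_p$ with $e_p\in E_j$ and $\|e\|^2=\sum_p\|e_p\|^2$. Then $\mathrm{ev}(e)=\sum_pG[h_p]\mathrm{ev}(e_p)=\Xi x$ for a vector $x$ with $\|x\|^2=\sum_p\|\mathrm{ev}(e_p)\|^2$. Induction on $j$ finishes the proof. □

**Lemma A.2.** *With probability at least $1-e^{-c\sqrt\kappa}$, we have $\|\tilde q_t\|\le C\sqrt\kappa$ and $\|q_t-\tilde q_t\|\le C\kappa r^m$ for all $t\le n$. With probability tending to one, $\max_{i,t}|q_{it}|\le M$.*

*Proof.* Condition on the design and on $B$. Fix $z_1,\dots,z_\ell$ with $\ell\le m$, and a vector $v$. Apply Lemma A.1 with one-dimensional $E_j$ and $K\le m$, and (F1) with $x=\kappa^{-1/4}$. This gives

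$$\|\Gamma(z_1)\cdots\Gamma(z_\ell)v\|\le2r^\ell\|v\|$$

outside an event of probability $2e^{-\sqrt\kappa/2}$.

Each $B(Z_t)V_{t-1}$ is Gaussian given the design, with covariance at most $I$. Its norm therefore exceeds $2\sqrt\kappa$ with probability at most $e^{-\kappa/2}$. A union bound gives the claim for $\tilde q_t$.

Taking $v$ to be each coordinate vector shows that all products of $m$ consecutive matrices $\Gamma(Z_t)$ have norm at most $2\sqrt\kappa r^m$. We have $q_t=\tilde q_t$ for $t\le m$, and $q_t-\tilde q_t=\Gamma(Z_t)\cdots\Gamma(Z_{t-m+1})q_{t-m}$ afterwards. The second bound follows by induction.

The law of $(\Gamma,B)$ is invariant under $(\Gamma,B)\mapsto(O\Gamma O^\top,OB)$ for orthogonal $O$. Hence $q_t$ is spherically symmetric, and $P(|q_{it}|>M,\ \|q_t\|\le C\sqrt\kappa)\le2e^{-cM^2}$. A union bound over $i$ and $t$ gives the last claim. □

Note that $r^m$ is smaller than every negative power of $\kappa$. Define the $n\times n$ matrix $\mathbf K$ and the number $\mathcal I$ by

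$$\mathbf K_{tt'}=\kappa^{-1}E[\tilde q_t^\top\tilde q_{t'}\mid\text{design}],\qquad\mathcal I=E\log\det(I+\mathbf K).$$

**Lemma A.3.** *For fixed $s\in(0,1]$, $\ \mathcal I\le Cm\,\kappa_1^{1-s}n^sS(s)$.*

*Proof.* Define $\mathbf K^{(\ell)}$ like $\mathbf K$, with $q_t^{(\ell)}$ in place of $\tilde q_t$. By the Cauchy-Schwarz inequality, $\mathbf K\preceq m\sum_{\ell<m}\mathbf K^{(\ell)}$. Since $\log(1+x)\le x^s/s$, (F2) gives

$$\mathcal I\le\frac ms\sum_{\ell<m}E\operatorname{tr}(\mathbf K^{(\ell)})^s. \tag{5}$$

For $z,z'\in\mathbb R^\ell$, Wick's formula gives

$$\kappa^{-1}E\operatorname{tr}\big(G[\phi(z)]^\top G[\phi(z')]\big)=\sum_\pi\kappa^{-g(\pi)}k_\pi(z,z').$$

Here $\pi$ runs over the pairings of the $2\ell$ arguments, and $k_\pi$ is the product of $k$ over the pairs. The integer $g(\pi)$ is $\ell+1$ minus the number of free matrix indices, and it does not depend on $\kappa$.

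To bound the weights, take all arguments equal and replace $\kappa$ by any integer $d\ge\ell^3$. The left side becomes $E\|G_0^\ell v\|^2$ for a unit vector $v\in\mathbb R^d$. Lemma A.1, (F1) and $x^{2\ell}\le e^{2\ell(x-1)}$ yield

$$\sum_\pi d^{-g(\pi)}\le\exp\big(2\ell\sqrt{\ell/d}+2\ell^2/d\big)\le e^4.$$

Letting $d\to\infty$ shows that $g(\pi)\ge0$. Taking $d=\lfloor\kappa^s\rfloor\ge m^3$ then gives

$$\sum_\pi\kappa^{-sg(\pi)}\le e^4\qquad(\ell<m). \tag{6}$$

For $A\subset\{0,\dots,\ell\}$, let $\mathbf C_A$ have entries $\prod_{j\in A}k(Z_{t-j},Z_{t'-j})$, and write $\mathbf C$ when $A$ is the full set. In $k_\pi(z,z')$, the pairs within $z$ give a factor in $[0,1]$ that depends only on $z$, and likewise for $z'$. The remaining pairs give an inner product of tensors. Averaging (2) over $B$ and $\Gamma$ therefore gives

$$\mathbf K^{(\ell)}=\frac{r^{2\ell}}{\kappa_1+1}\sum_{p=0}^{\kappa_1}\sum_\pi\kappa^{-g(\pi)}\mathbf X_{\pi p}\mathbf Y_{\pi p}^\top.$$

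Each of $\mathbf X_{\pi p}\mathbf X_{\pi p}^\top$ and $\mathbf Y_{\pi p}\mathbf Y_{\pi p}^\top$ has the form $\mathbf D\mathbf C_A\mathbf D$. The diagonal matrix $\mathbf D$ collects the within-window factors and the $p$th coordinate of $V_{t-\ell-1}$, so $\|\mathbf D\|\le1$.

Let $\mathbf D_\xi$ be the diagonal unitary matrix with entries $\exp(\mathrm i\sum_{j\notin A}\xi_jZ_{t-j})$, where $\xi_0,\dots,\xi_\ell$ are i.i.d. standard normal. Then $\mathbf C=E_\xi[\mathbf D_\xi\mathbf C_A\mathbf D_\xi^*]$. By (F2),

$$\operatorname{tr}(\mathbf D\mathbf C_A\mathbf D)^s\le\operatorname{tr}\mathbf C_A^s\le\operatorname{tr}\mathbf C^s.$$

The matrix $\mathbf K^{(\ell)}$ is symmetric, and $\mathbf X\mathbf Y^\top+\mathbf Y\mathbf X^\top\preceq\mathbf X\mathbf X^\top+\mathbf Y\mathbf Y^\top$. Hence (F2) and (6) give

$$\operatorname{tr}(\mathbf K^{(\ell)})^s\le Cr^{2s\ell}\kappa_1^{1-s}\operatorname{tr}\mathbf C^s.$$

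Finally, $\mathbf C$ is the Gram matrix of the vectors $\phi(Z_t,\dots,Z_{t-\ell})$, whose outer products have expected sum $n\mathcal T(\mu_{\ell+1})$. By (F2), $E\operatorname{tr}\mathbf C^s\le n^s\operatorname{tr}\mathcal T(\mu_{\ell+1})^s$. Substitute in (5). □

**Proof of Theorem 2.1:**

Let $\tilde P$ be the joint law of the coefficients, design and returns when $u_t=\tilde q_t+\varepsilon_t$. By Lemma A.2, its total variation distance from the true law tends to zero.

Define $P^\circ$ by keeping the law of the coefficients and design, and drawing the $\kappa$ series $(u_{it}-E\varepsilon_{it})_{t\le n}$ independently from $N(0,I+\mathbf K)$. Under $P^\circ$ the observations are independent of the coefficients. The formula for the divergence between normal laws gives

$$\mathrm{KL}(\tilde P\|P^\circ)=\frac\kappa2E\big[\log\det(I+\mathbf K)+\operatorname{tr}(I+\mathbf K)^{-1}-n+\operatorname{tr}\mathbf K(I+\mathbf K)^{-1}\big]=\frac{\kappa\mathcal I}2.$$

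Let $A=\{\mathcal L_w(\hat\Gamma)\le1-\eta\}$. Among balls of equal radius, a centered Gaussian law gives the most mass to the centered one (Anderson, 1955). Thus $P^\circ(A)\le P\{\mathcal L_w(0)\le1-\eta\}$.

The variable $\mathcal L_w(0)$ is an average of $\kappa^2$ i.i.d. nonnegative variables $Y$ with $EY=1$ and $EY^2\le3$. These satisfy $Ee^{-\lambda(Y-1)}\le e^{3\lambda^2/2}$ for $\lambda>0$, so $P^\circ(A)\le e^{-\kappa^2\eta^2/6}$. Applying (F3) to $h=(\kappa^2\eta^2/6)1_A$ gives

$$\tilde P(A)\le\frac{3\kappa\mathcal I+6\log2}{\kappa^2\eta^2}.$$

By Lemma A.3, $\mathcal I\le\kappa^{b+s(a-b)+o(1)}=o(\kappa)$, which proves the first assertion. For a stationary state, take $s$ slightly above $s_*$, or $s=1$ if $s_*=1$. □

**Lemma A.4.** *Under B1, $\ \mathcal E:=\sum_{t\le n}\|\hat q_t-q_t\|^2=O_p\{\kappa M^3(\mathcal I+M)\}$.*

*Proof.* Adjoin the simulated coefficients to $\mathcal F_0$, so that $x_t$ is predictable. Fix $i$ and put

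$$e_t(\theta)=\theta^\top x_t-q_{it},\qquad d_t(\theta)=l_{it}(\theta^\top x_t)-l_{it}(q_{it}),\qquad R_t(\theta)=E[d_t(\theta)\mid\mathcal F_{t-1}].$$

By B1, the check-loss part of $R_t$ lies between $c\min(e_t^2,|e_t|)$ and $Ce_t^2$. When $|q_{it}|\le M$, the remaining part lies in $[0,e_t^2]$, and it is at least $e_t^2/4$ if $|e_t|>4M$. So on the event of Lemma A.2,

$$2\lambda e_t^2\le R_t\le Ce_t^2,\qquad\lambda=c/M. \tag{7}$$

Given $\mathcal F_{t-1}$, the variable $d_t$ lies in an interval of length $|e_t|$. By Hoeffding's lemma, $\exp\sum_t\{\pm\lambda(d_t-R_t)-\lambda^2e_t^2\}$ has expectation at most one for each $\theta$. Integrate over $\pi_0=N(0,I)$, then apply Markov's inequality and (F3). With probability at least $1-2\kappa^{-2}$, simultaneously for all normal laws $\pi$,

$$\Big|\int\sum_t(d_t-R_t)\,d\pi\Big|\le\lambda\int\sum_te_t^2\,d\pi+\frac{\mathrm{KL}(\pi\|\pi_0)+2M}{\lambda}. \tag{8}$$

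Let $\hat{\mathbf K}=(x_t^\top x_{t'})_{t,t'}$ and $\hat{\mathcal I}=\log\det(I+\hat{\mathbf K})$. For $\pi_\theta=N\{\theta,(I+\sum_tx_tx_t^\top)^{-1}\}$ we have

$$\mathrm{KL}(\pi_\theta\|\pi_0)\le\frac{\|\theta\|^2+\hat{\mathcal I}}2,\qquad\int\sum_te_t^2\,d\pi_\theta=\sum_te_t(\theta)^2+\sum_t\sigma_t^2,\qquad\sum_t\sigma_t^2\le\hat{\mathcal I}.$$

Up to a term free of $\theta$, the objective (3) equals $\int\sum_td_t\,d\pi_\theta+M^2\|\theta\|^2$. By (7), (8) and $M^2\ge1/\lambda$, this quantity lies between

$$\lambda\sum_te_t(\theta)^2-CM(\hat{\mathcal I}+M)\quad\text{and}\quad CM^2\Big\{\sum_te_t(\theta)^2+\|\theta\|^2+\hat{\mathcal I}+M\Big\}.$$

Use the lower bound at $\hat\theta_i$, and minimize the upper bound over $\theta$, which is a ridge regression. Sum over $i$ and replace $q_t$ by $\tilde q_t$ using Lemma A.2. With probability tending to one,

$$\mathcal E\le CM^3\big\{\operatorname{tr}Q_0^\top(I+\hat{\mathbf K})^{-1}Q_0+\kappa\hat{\mathcal I}+\kappa M\big\},$$

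where $Q_0$ has rows $\tilde q_t^\top$.

Let $Q_1,\dots,Q_J$ be the simulated counterparts of $Q_0$, so that $\hat{\mathbf K}=(\kappa J)^{-1}\sum_{j\ge1}Q_jQ_j^\top$. Given the design, $Q_0,\dots,Q_J$ are i.i.d. Concavity of $\log\det$ gives $E\hat{\mathcal I}\le\mathcal I$.

Put $\mathbf K_+=\hat{\mathbf K}+Q_0Q_0^\top/(\kappa J)$. On the event of Lemma A.2, $\|Q_0\|^2\le Cn\kappa\le\kappa J$, so $I+\mathbf K_+\preceq2(I+\hat{\mathbf K})$. By exchangeability,

$$E\operatorname{tr}Q_0^\top(I+\mathbf K_+)^{-1}Q_0\le\kappa E\operatorname{tr}\mathbf K_+(I+\mathbf K_+)^{-1}\le\kappa E\log\det(I+\mathbf K_+)\le2\kappa\mathcal I.$$

Markov's inequality completes the proof. □

Define $\tilde X_t$ like $\hat X_t$, with $\tilde q_{t-1}$ in place of $\hat q_{t-1}$. Let $E_D$ denote expectation over the design with the coefficients held fixed. The next lemma shows that the latent vector moves in almost every direction, on the scale that the lower bound allows.

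**Lemma A.5.** *Let B2 and B3 hold, and fix $s_1\in(0,s_*)$ and $\eta\in(0,1)$. With probability at least $1-\eta-o(1)$ over the coefficients, the following holds for $t>m+1$. For every measurable $\kappa\times(\kappa+\kappa_1+1)$ matrix function $\Delta$ whose first $\kappa$ columns $\Delta_\Gamma$ satisfy $\sup_{\mathcal Z_0}\|\Delta_\Gamma\|\le1$,*

$$E_D\|\Delta(Z_t)\tilde X_t\|^2\ge M^{-C}\Big(\frac\kappa{\kappa_1}\Big)^{1-1/s_1}\int_{\mathcal Z_0}\big(\|\Delta_\Gamma(z)\|_F^2-\eta\kappa\big)\,dz.$$

*Proof. Step 1: one block of dates.* Fix $s\in(s_1,s_*)$. By B3, choose $L$ and $\nu$ with $r^{2sL}\operatorname{tr}\mathcal T(\nu)^s>2\sum_{j\ge1}j^{-s/s_1}$. Then for some $D$, the $D$th largest eigenvalue of $r^{2L}\mathcal T(\nu)$ exceeds $2D^{-1/s_1}$. Since $\nu$ has mass at most one, $D\ge2$.

Divide a compact subinterval of $\mathcal Z$ into finitely many cells, and let $H$ be spanned by the cell averages of $\phi$. For each product $Q$ of $L$ cells, let $\bar\phi_Q\in H^{\otimes L}$ be the average of $\phi$ over $Q$. Let $p_Q$ be the volume of $Q$ times the infimum over $Q$ of the density of $\nu$.

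If the subinterval is large and the cells are small, $\sum_Qp_Q\bar\phi_Q\bar\phi_Q^\top$ is arbitrarily close to $\mathcal T(\nu)$ in norm. We can thus arrange that

$$r^{2L}\sum_Qp_Q\bar\phi_Q\bar\phi_Q^\top\succeq D^{-1/s_1}\sum_{j\le D}e_je_j^\top$$

for orthonormal $e_1,\dots,e_D\in H^{\otimes L}$. For $X\succeq0$, Jensen's inequality on each $Q$ and the linearity of $G[\cdot]$ give

$$\Phi(X):=r^{2L}\int G[\phi(z)]XG[\phi(z)]^\top\nu(dz)\succeq D^{-1/s_1}\sum_{j\le D}G[e_j]XG[e_j]^\top. \tag{9}$$

None of $L$, $D$, $H$ and $e_j$ depends on $\kappa$.

*Step 2: growth to dimension of order $\kappa/M^3$.* Let $\bar B$ be the average of $\Gamma_\beta$ over $\mathcal Z_0$. Its entries are i.i.d. centered normal with variance of order $1/\kappa_1$. Let $E_0$ be spanned by its first $d_0=\min(\kappa_1,\lfloor\kappa/M^3\rfloor)$ columns, and let $\Pi_0$ be the projection onto $E_0$. By Jensen's inequality and (F1), with probability tending to one,

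$$W_0:=\int_{\mathcal Z_0}\Gamma_\beta(z)\Gamma_\beta(z)^\top dz\succeq c(\kappa/\kappa_1)\Pi_0.$$

Let $N_1\ge0$ be the largest integer with $d_1:=d_0D^{N_1}\le\kappa/M^3$. Then $d_1\ge\kappa/(DM^3)$, $\ D^{N_1}\le\kappa/\kappa_1$ and $N_1\le CM$.

Put $F=\mathrm{span}(e_1,\dots,e_D)$. Conditionally on $B$, apply Lemma A.1 with $\ell=N_1L$ and

$$E_{jL+p}=H^{\otimes p}\otimes F^{\otimes j}\otimes E_0,\qquad0\le p<L.$$

The dimensions sum to at most $C\kappa/M^3$. By (F1), $\sigma_\pm=1+O(M^{-3/2})$ with probability tending to one, so $\sigma_\pm^{\ell}\to1$. Thus $\mathrm{ev}$ is nearly isometric on the $d_1$-dimensional space $F^{\otimes N_1}\otimes E_0$. This is trivially so if $N_1=0$. Iterating (9) gives

$$\Phi^{N_1}(W_0)\succeq c(\kappa/\kappa_1)^{1-1/s_1}X_0, \tag{10}$$

where $X_0\succeq0$ has rank $d_1$ and its nonzero eigenvalues lie in $[1/2,2]$.

*Step 3: spreading to almost all directions.* Divide $\mathcal Z_0$ into $K\ge16$ equal cells. The cell averages of $\phi$ are linearly independent, because a compactly supported step function orthogonal to every $\phi_j$ vanishes. Let $A_1,\dots,A_K$ be the images under $G[\cdot]$ of an orthonormal basis of their span. As in Step 1, for $X\succeq0$,

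$$\Lambda(X):=\int_{\mathcal Z_0}\Gamma(z)X\Gamma(z)^\top dz\succeq c_K\Psi(X),\qquad\Psi(X)=\frac1K\sum_{p\le K}A_pXA_p^\top. \tag{11}$$

As an operator for the Frobenius norm, $\Psi=K^{-1}\sum_pA_p\otimes A_p$. Its mean is the map $X\mapsto(\operatorname{tr}X/\kappa)I$.

Let $(A_p')$ be an independent copy of $(A_p)$, and put $Y=\sum_pA_p\otimes A_p'$. Symmetrization, followed by the change of variables $(A_p\pm A_p')/\sqrt2$, gives $E\|\Psi-E\Psi\|\le2E\|Y\|/K$. Moreover,

$$E\operatorname{tr}(YY^\top)^\kappa=\sum_{p_1,\dots,p_{2\kappa}}\big(E\operatorname{tr}A_{p_1}A_{p_2}^\top\cdots A_{p_{2\kappa-1}}A_{p_{2\kappa}}^\top\big)^2.$$

Each expectation on the right is nonnegative by Wick's formula. Each is at most $\kappa E\|A_1\|^{2\kappa}\le C^{2\kappa}$ by Hölder's inequality and (F1). Their sum is $K^\kappa E\operatorname{tr}(A_1A_1^\top)^\kappa\le K^\kappa C^{2\kappa}$. Hence $E\|Y\|\le C\sqrt K$ with an absolute constant.

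Put $\eta_1=\sqrt\eta/10$ and fix $K$ large. By Markov's inequality, and by (F1) applied to the stacked $A_p$, the following holds with probability at least $1-\eta-o(1)$. For all $X\succeq0$,

$$\|\Psi(X)-(\operatorname{tr}X/\kappa)I\|_F\le\eta_1\|X\|_F,\qquad\operatorname{tr}\Psi(X)\ge\tfrac12\operatorname{tr}X. \tag{12}$$

Because (12) is uniform in $X$, it applies to matrices that depend on $\Gamma$.

Let $\vartheta(X)=\sqrt\kappa\|X\|_F/\operatorname{tr}X$. By (12), $\vartheta(\Psi X)\le2+\vartheta(X)/2$, while $\vartheta(X_0)\le CM^{3/2}$. We can therefore choose $N_2=O(\log M)$ such that $X=\Psi^{N_2L-2}(X_0)$ has $\vartheta(X)\le5$. By (12) again, at most $100\eta_1^2\kappa=\eta\kappa$ eigenvalues of $\Psi(X)$ lie below $\operatorname{tr}X/(2\kappa)$. This level is at least $M^{-C}$. With (10) and (11), we obtain

$$W:=\Lambda^{N_2L-1}\Phi^{N_1}(W_0)\succeq M^{-C}(\kappa/\kappa_1)^{1-1/s_1}\Pi \tag{13}$$

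for a projection $\Pi$ of rank at least $(1-\eta)\kappa$.

*Step 4: conclusion.* Let $\ell=(N_1+N_2)L-1<m$. Given the state process, $\Delta(Z_t)\tilde X_t$ is affine in the drivers. Keeping only the coefficient of $U_{t-\ell-2}$ in the variance bound of B2 gives

$$E_D\|\Delta(Z_t)\tilde X_t\|^2\ge cE_D\|\Delta_\Gamma(Z_t)\Gamma(Z_{t-1})\cdots\Gamma(Z_{t-\ell})\Gamma_\beta(Z_{t-\ell-1})\|_F^2.$$

Bound the law of the latest $(N_2+N_1+1)L$ states below by the corresponding power of $\nu$. On the latest $N_2$ blocks and on the oldest block, bound $\nu$ below by a constant times Lebesgue measure on $\mathcal Z_0^L$. The right side is then at least

$$c^{N_2+1}\int_{\mathcal Z_0}\operatorname{tr}\{\Delta_\Gamma(z)W\Delta_\Gamma(z)^\top\}\,dz.$$

Now use (13), $c^{N_2+1}\ge M^{-C}$, and $\|\Delta_\Gamma\Pi\|_F^2\ge\|\Delta_\Gamma\|_F^2-\eta\kappa$. □

**Proof of Theorem 2.2:**

Unless stated otherwise, the bounds below hold with probability tending to one.

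Let $\Theta_j^\circ=(rG_j,G'_j)$. By (F1), $(\Theta_j^\circ)_{j<m}$ is feasible in (4). By B2, $\max_t|Z_t|\le M$. For $|z|\le M$ and $j\ge m$ we have $|\phi_j(z)|\le(eM^2/j)^{j/2}\le2^{-j}$. Hence $\sum_{j\ge m}\phi_j(z)\Theta_j^\circ$ has norm $O_p(2^{-m})$, uniformly on this range.

Every feasible point satisfies $\sup_z\|\sum_{j<m}\phi_j(z)\Theta_j\|\le3\sqrt m$. The value of (4) at $\Theta^\circ$ is therefore at most $Cm(\mathcal E+1)$. Put $\Delta(z)=\sum_{j<m}\phi_j(z)(\hat\Theta_j-\Theta_j^\circ)$. Optimality, the triangle inequality and Lemma A.2 give

$$\sum_{t=2}^n\|\Delta(Z_t)\tilde X_t\|^2\le Cm(\mathcal E+1). \tag{14}$$

We now pass from the sample to the population. Let $\zeta_t=(\phi_j(Z_t))_{j<m}\otimes\tilde X_t$. Then $\Delta(Z_t)\tilde X_t=\boldsymbol\Delta\zeta_t$ for a matrix with $\|\boldsymbol\Delta\|_F^2\le36m\kappa$. For $t>m+1$ define

$$\Omega=E_D\zeta_t\zeta_t^\top,\qquad\bar\zeta_t=\zeta_t1(\|\zeta_t\|^2\le C\kappa),\qquad\bar\Omega=E_D\bar\zeta_t\bar\zeta_t^\top,\qquad\varrho=\kappa m^2/n.$$

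By Lemma A.2, $P(\bar\zeta_t\ne\zeta_t)\le e^{-c\sqrt\kappa}$. By Hölder's inequality and (F1), $E\|\zeta_t\|^4\le C^m\kappa^2$. The Cauchy-Schwarz and Markov inequalities give $\Omega\preceq\bar\Omega+\varrho I$.

Condition on the coefficients, and keep the $n'=\lfloor n/(3m)\rfloor$ dates that are multiples of $3m$. The corresponding $\zeta_t$ depend on windows of the design at least $m$ dates apart. Their joint law is thus within $n\beta(m)\to0$ of the product law in total variation (Yu, 1994). Apply (F4) to

$$(\bar\Omega+\varrho I)^{-1/2}(\bar\zeta_t\bar\zeta_t^\top+\varrho I)(\bar\Omega+\varrho I)^{-1/2}.$$

These matrices have norm at most $1+C\kappa/\varrho$, so the failure probability is at most $Cm\kappa e^{-cm}\to0$. We obtain $\Omega\preceq(2/n')\sum_{t=2}^n\zeta_t\zeta_t^\top+2\varrho I$. With (14), this gives

$$\operatorname{tr}(\boldsymbol\Delta\Omega\boldsymbol\Delta^\top)\le M^C(\mathcal E+\kappa^2)/n.$$

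Fix $0<s_1<s_*<s_2<1$. The hypothesis implies $a>b$ and $b+s_2(a-b)>1$. Lemmas A.3 and A.4 therefore yield

$$\kappa^{-1}\operatorname{tr}(\boldsymbol\Delta\Omega\boldsymbol\Delta^\top)\le\kappa^{-(1-s_2)(a-b)+o(1)}.$$

On $\mathcal Z_0$ we have $\|\Delta(z)\|\le6\sum_j|\phi_j(z)|\le C_0$, where $C_0$ depends only on $\mathcal Z_0$. Lemma A.5 is uniform over matrix functions, so it applies to the realized $\Delta/C_0$. With probability at least $1-\eta-o(1)$,

$$\frac1\kappa\int\|\Delta_\Gamma\|_F^2\,dw\le C_0^2\eta+\kappa^{(1-b)(1/s_1-1)-(1-s_2)(a-b)+o(1)}.$$

As $s_1,s_2\to s_*$, the exponent tends to $(1-s_*)\{(1-b)/s_*-(a-b)\}<0$. Choose $s_1$ and $s_2$ so that it is negative. Since $\eta$ is arbitrary and $\|\hat\Gamma-\Gamma-\Delta_\Gamma\|=O_p(2^{-m})$ uniformly on $\mathcal Z_0$, the theorem follows. □

**Proof of Theorem 2.3:**

(i) For $v\ge0$, let $y\ge0$ solve $y(1+y)=v$. The eigenvalues of $\mathcal T(N(0,v))$ are $y^j/(1+y)^{j+1}$ for $j\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). Hence

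$$H_s(v):=\log\operatorname{tr}\mathcal T(N(0,v))^s=-\log\{(1+y)^s-y^s\}.$$

Since $(1+y)^s-y^s\ge s/(1+y)$, we have $0\le H_s(v)\le\log\{(1+y)/s\}$.

The kernel $\exp(-\|z-z'\|^2/2)$ is invariant under translations and rotations, and it factors over coordinates. If the covariance matrix of $\mu_\ell$ has eigenvalues $v_1,\dots,v_\ell$, it follows that

$$\log\operatorname{tr}\mathcal T(\mu_\ell)^s=\sum_{j\le\ell}H_s(v_j).$$

By Szegő's theorem for measures (Tyrtyshnikov and Zamarashkin, 2002), $\ell^{-1}\sum_jh(v_j)\to(2\pi)^{-1}\int h(f)\,d\omega$ for every continuous $h$ with compact support. This extends to $h=H_s$, because $\ell^{-1}\sum_jv_j=\mathrm{Var}(Z_t)$ and $H_s$ grows logarithmically. The $\ell$th term of $S(s)$ is therefore $\exp\{\ell\mathcal P(s)+o(\ell)\}$, where

$$\mathcal P(s)=2s\log r+\frac1{2\pi}\int_{-\pi}^\pi H_s(f(\omega))\,d\omega.$$

The function $\mathcal P$ is continuous and strictly decreasing on $(0,1]$, and $\mathcal P(1)<0$. If $f=0$ almost everywhere, then $\mathcal P<0$ throughout and $s_*=0$. Otherwise $\mathcal P(s)\to\infty$ as $s\downarrow0$, by monotone convergence. Then $s_*$ is the unique zero of $\mathcal P$, which is (1).

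(ii) Geometric $\beta$-mixing is proved in Mokkadem (1988), and the moment condition is immediate. The density $f$ is continuous and positive.

Fix $s<s_*$, so that $\mathcal P(s)>0$. Choose an even trigonometric polynomial $g$, of degree $d$ say, with $0<g\le f$ and so close to $f$ that

$$2s\log r+\frac1{2\pi}\int_{-\pi}^\pi\Big\{H_s(g)+\frac s2\log\frac gf\Big\}\,d\omega>0. \tag{15}$$

Write $\Sigma_L(\cdot)$ for the Toeplitz matrix of order $L$, and let $g_0=\min g$. By the Fejér-Riesz theorem, $g-g_0$ is the spectral density of a moving average of order $d$. Thus $\Sigma_{NL}(g)-g_0I$ is a sum of outer products of shifts of one coefficient vector, restricted to the window.

Keep only the shifts that lie wholly inside one block of length $L$. This gives

$$\Sigma_{NL}(f)\succeq I_N\otimes\Sigma',\qquad g_0I\preceq\Sigma'\preceq\Sigma_L(g),\qquad\operatorname{rank}\{\Sigma_L(g)-\Sigma'\}\le2d.$$

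Fischer's inequality gives $\det\Sigma_{NL}(f)\le\{\det\Sigma_L(f)\}^N$. Comparing normal densities now shows that $\mu_{NL}\ge\nu^{\otimes N}$, where

$$\nu=\{\det\Sigma'/\det\Sigma_L(f)\}^{1/2}\,N\{(EZ_t)\mathbf 1,\Sigma'\}.$$

By eigenvalue interlacing and Szegő's theorem, $L^{-1}\log\{r^{2sL}\operatorname{tr}\mathcal T(\nu)^s\}$ converges to the left side of (15). This proves B3. □

**Proof of Corollary 3.1:**

Since $b<1$, it suffices to show that $S(s)$ is bounded for every fixed $s>0$. In case (i), every trace equals one. Case (iii) follows from Theorem 2.3(i).

In case (ii), $\mu_\ell$ is supported on a line segment of length at most $\sqrt\ell$. So $\mathcal T(\mu_\ell)$ has the spectrum of $\mathcal T(\nu)$ for a probability measure $\nu$ on $[0,\sqrt\ell]$. The diagonal entries $\int\phi_j^2\,d\nu$ are at most $\min(1,\ell^j/j!)$, which is at most $2^{-j}$ for $j\ge6\ell$. By (F2), $\operatorname{tr}\mathcal T(\mu_\ell)^s\le6\ell+C$, uniformly in $n$. □

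**Proof of Corollary 3.2:**

The function $(1+y)^s-y^s=s\int_0^1(y+x)^{s-1}dx$ is nonincreasing and log-convex in $y$. Also, $y$ is increasing and concave in $v$. Hence $H_s$ is nondecreasing and concave. Monotonicity gives (i), and Jensen's inequality gives (ii).

For (iii), put $R=\log(1/\delta)$ and $s=\theta R^{-1}\log R$ with fixed $\theta\in(0,2)$. For $|\omega|\ge R^{-3}$, the AR(1) spectral density satisfies $c\delta\le f\le C\delta R^6$. On this range $y^s=R^{-\theta}\{1+o(1)\}$ uniformly, and the same holds for $H_s(f)$. For $|\omega|<R^{-3}$, we have $f\le C/\delta$ and $H_s(f)\le CR$. Therefore

$$\mathcal P(s)=R^{-\theta}\{1+o(1)\}-2\theta\log(1/r)\,R^{-1}\log R.$$

For small $\delta$, this is positive if $\theta<1$ and negative if $\theta>1$. Thus $s_*\sim R^{-1}\log R$. □

**Proof of Corollary 3.3:**

The ratio of the transition density to the stationary density is at least some $c\in(0,1]$. This gives geometric $\beta$-mixing and $\mu_{NL}\ge(c\mu_L)^{\otimes N}$.

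For $s<s_*$, the terms of $S(s)$ are unbounded, since otherwise $S$ would be finite at every larger argument. So $\nu=c\mu_L$ meets the requirement in B3 for a suitable $L$.

Next, $\operatorname{tr}\mathcal T(\mu_\ell)^s\ge\{c^s\operatorname{tr}\mathcal T(\mu_1)^s\}^\ell$. The operator $\mathcal T(\mu_1)$ has infinite rank, so the quantity in braces tends to infinity as $s\downarrow0$. Hence $s_*>0$.

Finally, the diagonal entries $p_j$, $j\in\{0,1,\dots\}^\ell$, of $\mathcal T(\mu_\ell)$ form a mixture of products of Poisson laws with bounded means. Write $|j|=j_1+\dots+j_\ell$. For $1/2\le s<1$, (F2) and Hölder's inequality give

$$\operatorname{tr}\mathcal T(\mu_\ell)^s\le\sum_jp_j^s\le\Big(\sum_jp_je^{(1-s)|j|/s}\Big)^s\Big(\sum_je^{-|j|}\Big)^{1-s}\le e^{C(1-s)\ell}.$$

Thus $S(s)<\infty$ for $s$ near one, and $s_*<1$. □
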